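# Topological consistency of graph Laplacian eigenvectors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the sub-level sets of graph Laplacian eigenvectors built from $n$ random points on a closed $d$-dimensional manifold, $d\ge2$, with a smooth compactly supported kernel of bandwidth $\varepsilon\to0$. The sampling density is smooth and positive, and $m=n\varepsilon^d$ is the order of the vertex degrees. For the random-walk Laplacian, we prove that the Nyström extensions of any fixed number of eigenvectors converge in $C^1$ as soon as $m/\log n\to\infty$, that is, just above the connectivity threshold. When the limit is a Morse function, they have exactly its number of critical points of each index, and their total persistence converges. The symmetric normalized Laplacian behaves very differently. For uniform sampling and a Morse eigenfunction with simple eigenvalue, total persistence converges when $m=n^\beta$ with $4/(d+5)<\beta<1$, and diverges when $\log n\ll m\ll n^{4/(d+5)}$. On surfaces, the conclusions on total persistence also hold for the piecewise constant Voronoi extension.

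## 1. Introduction

Eigenvectors of a graph Laplacian are the usual substitute for the Laplace-Beltrami eigenfunctions of an unknown manifold (Belkin and Niyogi, 2003; Coifman and Lafon, 2006). Hacquard et al. (2022) use them as a regression basis, with penalties given by the total persistence of the basis functions or of the fitted function. Their guarantees concern the true eigenfunctions. In their Section 4.3, they point out that a theory for the empirical basis requires the persistence of the eigenvectors to converge, and they leave this question open.

The question is delicate because a uniformly small error can create a great many short bars. The direct way to exclude this is convergence in $C^2$, which is far more than is known for sparse graphs. Convergence in $L^2$ holds close to the connectivity threshold (García Trillos et al., 2020), and García Trillos et al. (2025) obtain nearly optimal rates in $H^1$. Uniform convergence was proved by Dunson et al. (2021), and Lipschitz estimates by Calder et al. (2022), the latter when $n\varepsilon^{d+4}\gg\log n$. We refer to Divol (2026) and Bae and Polonik (2026) for recent spectral results. Closest in method is the work of Armstrong and Venkatraman (2023a,b), who develop large-scale regularity and spectral rates for homogeneous Poisson clouds in Euclidean space, down to the percolation threshold.

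We show that convergence in $C^2$ is not needed. For the random-walk Laplacian, the large part of the error in the Hessian is bounded by a multiple of the gradient of the eigenvector itself. It therefore vanishes at critical points, which is where the topology of sub-level sets changes. This yields exact recovery of the number of critical points of a Morse eigenfunction on graphs that are barely connected. To our knowledge, even the accompanying $C^1$ convergence is new on manifolds at this sparsity. The symmetric normalization, which is the one adopted by Hacquard et al. (2022), loses this property, and we find the exponent of the degree at which it becomes consistent.

Section 2 recalls total persistence and Section 3 defines the estimators. Section 4 states the results and their limitations. The proofs are in Section 5.

## 2. Motivation

### 2.1 Laplace eigenbasis

Let $\mathcal M\subset\mathbb R^D$ be a smooth, compact, connected submanifold without boundary, of dimension $d\ge2$. The points $X_1,\dots,X_n$ are drawn independently from a law $P$ with smooth positive density $\rho$, and $P_n$ is their empirical measure. We consider
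$$\Delta f=-\rho^{-2}\operatorname{div}(\rho^2\nabla f),$$
which is the Laplace-Beltrami operator when $\rho$ is constant. Its eigenvalues are $0=\lambda_1<\lambda_2\le\cdots$, and its eigenfunctions $\Phi_i$ are taken orthonormal in $L^2(\rho^2dx)$.

### 2.2 Total persistence

Let $b_k$ be the $k$-th Čech Betti number with coefficients in $\mathbb Z/2$. We set
$$\chi_k(f)=\int_{\min f}^{\max f}b_k(\{f\le t\})\,dt,\qquad \chi(f)=\sum_k\chi_k(f).$$
This is the total length of the bars of $f$, with infinite bars cut at $\max f$. Note that $\chi_d=0$. If $f$ is a Morse function with $\nu$ critical points, the stability theorem (Cohen-Steiner et al., 2007) gives
$$\chi_k(f')\ge\chi_k(f)-2\nu\|f-f'\|_\infty .\tag{1}$$
An approximation thus cannot lose much persistence. The difficulty is to show that it does not gain any.

## 3. Methodology

Let $\eta\ge0$ be a smooth function with $\eta(0)>0$ that vanishes on $[1,\infty)$. We normalize it by $\int_{\mathbb R^d}\eta(|z|^2)dz=1$ and put $2\sigma=\int\eta(|z|^2)z_1^2\,dz$. Using the ambient distance, define
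$$K(x,y)=\varepsilon^{-d}\eta\Big(\frac{|x-y|^2}{\varepsilon^2}\Big),\qquad \kappa_n(x)=\int K(x,y)\,dP_n(y),$$
$$L_nf(x)=\frac1{\sigma\varepsilon^2}\int K(x,y)\big(f(x)-f(y)\big)\,dP_n(y).$$
The graph has weights $K(X_i,X_j)$, self-loops included. Its **random-walk Laplacian** $\kappa_n^{-1}L_n$ is self-adjoint for $\langle f,v\rangle_n=\int fv\,\kappa_n\,dP_n$. Let $\hat\lambda_1\le\hat\lambda_2\le\cdots$ be its eigenvalues and $\hat\Phi_i$ orthonormal eigenvectors. We identify $\hat\Phi_i$ with its smooth **Nyström extension**
$$\hat\Phi_i(x)=\frac{\int K(x,y)\hat\Phi_i(y)\,dP_n(y)}{(1-\sigma\varepsilon^2\hat\lambda_i)\,\kappa_n(x)},$$
which satisfies $L_n\hat\Phi_i=\hat\lambda_i\kappa_n\hat\Phi_i$ on all of $\mathcal M$. The **symmetric normalized Laplacian** has the same eigenvalues, and its eigenvectors are
$$\hat\Psi_i=\kappa_n^{1/2}\,\hat\Phi_i .$$

Hacquard et al. (2022) define the persistence of a vector through its **Voronoi extension**. We write $Vf(x)$ for the value of $f$ at the sample point geodesically nearest to $x$, taking the smallest value in case of a tie.

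## 4. Theoretical guarantees

Throughout, we write
$$m=n\varepsilon^d,\qquad \delta=\sqrt{\frac{\log n}{m}},\qquad \omega=\delta+\varepsilon^2 .$$

**Assumption 1.** As $n\to\infty$, we have $\varepsilon\to0$ and $m/\log n\to\infty$. The integer $p$ is fixed and $\lambda_p<\lambda_{p+1}$.

The order $\log n$ cannot be lowered. When $m/\log n\to0$, the graph has isolated vertices with high probability (see Penrose, 2003), so that $\hat\lambda_2=0$.

### 4.1 Guarantees for the random-walk normalization

**Theorem 1.** *Under Assumption 1, there is $C=C(\mathcal M,\rho,\eta,p)$ such that, for large $n$, the following holds with probability at least $1-1/n$. The eigenfunctions $\Phi_1,\dots,\Phi_p$ can be chosen so that, for every $\theta\in\mathbb R^p$ with $|\theta|\le1$, the functions $u=\sum\theta_i\hat\Phi_i$ and $\Phi=\sum\theta_i\Phi_i$ satisfy*
$$\|u-\Phi\|_\infty+\sum_{k=1}^{d+1}\varepsilon^{k-1}\|\nabla^k(u-\Phi)\|_\infty\le C\omega,\tag{2}$$
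*and, at every $x\in\mathcal M$,*
$$|\nabla^2(u-\Phi)(x)|\le C\Big(\delta+\varepsilon+\frac\delta\varepsilon\,|\nabla u(x)|\Big).\tag{3}$$

Near the connectivity threshold, $\delta/\varepsilon$ grows like a power of $n$, so (3) gives no uniform control of the Hessian. It is nevertheless enough for the following result.

**Theorem 2.** *Under Assumption 1, let $f\in\operatorname{Span}(\Phi_1,\dots,\Phi_p)$ be a fixed Morse function. Let $\hat f\in\operatorname{Span}(\hat\Phi_1,\dots,\hat\Phi_p)$ satisfy $\|\hat f-f\|_{L^2}\to0$ in probability.*

*(i) With probability tending to one, $\hat f$ is a Morse function with as many critical points of each index as $f$, and*
$$|\chi(\hat f)-\chi(f)|\le C_f\big(\omega+\|\hat f-f\|_{L^2}\big).$$

*(ii) For $k=0$ and $k=d-1$, $\chi_k(V\hat f)\to\chi_k(f)$ in probability. In particular, $\chi(V\hat f)\to\chi(f)$ when $d=2$.*

If $\lambda_i$ is simple and $\Phi_i$ is Morse, this applies to $\hat f=\hat\Phi_i$ with the appropriate sign. It also applies to regression when the same observations are used to estimate the basis and the coefficients.

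**Corollary 3.** *Under Assumption 1, let $Y_i=f^\star(X_i)+\xi_i$, where $f^\star\in\operatorname{Span}(\Phi_1,\dots,\Phi_p)$ is Morse. Assume that the $\xi_i$ are i.i.d., centered, of finite variance and independent of the design. Let $\mu\ge0$ tend to $0$, and let $\hat f$ minimize*
$$\frac1n\sum_{i=1}^n\big(Y_i-f(X_i)\big)^2+\mu\chi(f)$$
*over $\operatorname{Span}(\hat\Phi_1,\dots,\hat\Phi_p)$. Then $\|\hat f-f^\star\|_{C^1}+|\chi(\hat f)-\chi(f^\star)|=O_P(\omega+\mu)$. With probability tending to one, $\hat f$ and $f^\star$ have the same number of critical points of each index.*

### 4.2 A threshold for the symmetric normalization

**Theorem 4.** *Under Assumption 1, suppose that $\mathcal M$ has unit volume and $\rho\equiv1$. Let $\lambda_i$ be simple with $i\le p$, let $\Phi_i$ be Morse, and choose the sign of $\hat\Phi_i$ so that $\langle\hat\Phi_i,\Phi_i\rangle_n\ge0$.*

*(i) If $m=n^\beta$ with $4/(d+5)<\beta<1$, then $\chi(\hat\Psi_i)\to\chi(\Phi_i)$ in probability. When $d=2$, the same holds for $\chi(V\hat\Psi_i)$.*

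*(ii) If $m=o(n^{4/(d+5)})$, then there is $c>0$ such that, with probability tending to one,*
$$\min\{\chi(\hat\Psi_i),\chi(V\hat\Psi_i)\}\ge c\min\big\{n\,m^{-3/2},\ n^2m^{-(d+5)/2}\big\}\longrightarrow\infty .$$

On a surface, the symmetric normalization thus needs degrees of order at least $n^{4/7}$. Dividing its eigenvectors by the square root of the degree lowers the requirement to $m\gg\log n$.

### 4.3 Theoretical prospects

Our proofs use the smoothness of the kernel. They do not cover nearest-neighbor graphs, which appear in most of the experiments of Hacquard et al. (2022). For $d\ge3$, we give no upper bound on the persistence of the Voronoi extension in degrees $1,\dots,d-2$. The critical case $\beta=4/(d+5)$ and the regime $p\to\infty$ also remain open.

## 5. Proofs for Section 4

The proof of Theorem 1 is a Campanato iteration, with a compactness step in the manner of Avellaneda and Lin (1987). Summing the sampling error over the $O(\log n)$ scales would cost extra logarithms. We avoid them by bounding the change of the approximating polynomial separately, through a mean value formula in which the errors are either summable or quadratic.

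We assume that $n$ is large, and $\lesssim$ hides constants independent of $n$. A function $\varphi$ has *size $a$ at scale $r$* if $r^k|\nabla^k\varphi|\lesssim a$ for all $k$ up to a fixed order depending on $d$. Balls are geodesic, and $r_*\le1$ is a fixed small fraction of the injectivity radius.

Let $L_\varepsilon$ and $\kappa_\varepsilon$ be defined like $L_n$ and $\kappa_n$, with $P$ in place of $P_n$. After the substitution $y=\exp_x(\varepsilon z)$, the integrals defining them are smooth even functions of $\varepsilon$. Taylor's formula then gives the classical expansions $\kappa_\varepsilon=\rho+O(\varepsilon^2)$ in every $C^k$, and
$$|\nabla^k(L_\varepsilon f-\kappa_\varepsilon\Delta f)(x)|\lesssim\varepsilon^2\max_{1\le l\le k+4}\ \sup_{B(x,2\varepsilon)}|\nabla^lf|.\tag{4}$$

### 5.1 Sampling estimates

For a ball $B$ of radius $r$ and $\varphi\in C_c^\infty(B)$, let $\|\varphi\|_B^2=r^{-d}\sum_{k\le d}r^{2k}\int|\nabla^k\varphi|^2$. Define
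$$\operatorname{disc}(B)=r^{-d}\sup_{\|\varphi\|_B\le1}|(P_n-P)\varphi| .$$
Fix a maximal $\varepsilon$-separated set $\{y_c\}$ and a partition of unity $\{\pi_c\}$, where $\pi_c$ is supported in $B(y_c,2\varepsilon)$ and has size $1$ at scale $\varepsilon$. Put $e_c=\operatorname{disc}B(y_c,5\varepsilon)$ and
$$\delta_r=m^{-1/2}+\delta(\varepsilon/r)^{1/2},\qquad \beta_r=m^{-1}+\delta(\varepsilon/r)^{1/2}.$$
For $r\ge\varepsilon$, we have $\delta_r\le2\delta$ and $\delta_r(\delta_r+\varepsilon^2/r^2)\lesssim\beta_r$.

**Lemma 5.** *With probability at least $1-1/n$, for all $x\in\mathcal M$ and $r\in[\varepsilon,r_*]$,*
$$\operatorname{disc}B(x,r)\lesssim\delta(\varepsilon/r)^{d/2},\qquad (\varepsilon/r)^d\sum_{y_c\in B(x,r)}e_c^2\lesssim\delta_r^2 .\tag{5}$$

*Proof.* Consider $J$ balls of a common radius $t\ge\varepsilon$ with bounded overlap, and let $S^2=\sum_B\operatorname{disc}(B)^2$. Then $t^dS$ is the supremum of $(P_n-P)\varphi$ over $\varphi=\sum_B\varphi_B$ with $\sum_B\|\varphi_B\|_B^2\le1$. By Sobolev embedding, these functions satisfy $|\varphi|\lesssim1$ and $P\varphi^2\lesssim t^d$.

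Evaluation at $X_1$ has norm $\lesssim\mathbf 1\{X_1\in B\}$ in the Hilbert space dual to $\|\cdot\|_B$. Independence therefore gives $\mathbb ES^2\lesssim J/(nt^d)$.

For a class bounded by $b$ with variances at most $v$, Talagrand's inequality (Bousquet, 2002) bounds the supremum by twice its mean plus $C\sqrt{vs/n}+Cbs/n$, with probability at least $1-e^{-s}$. With $s=4\log n$, we obtain
$$S^2\lesssim\frac{J+\log n}{nt^d}.$$
Apply this to each single ball centered at a point $y_c$ with dyadic radius. Apply it also to the family of balls $B(y_{c'},5\varepsilon)$ centered in such a ball. These are at most $n^2$ events, and every $B(x,r)$ lies in one of these balls with comparable radius. ∎

From now on we work on the event (5). For each fixed $c_0>0$, it gives $P_n(B(x,r))\asymp r^d$ for $c_0\varepsilon\le r\le r_*$. It also shows that $\kappa_n-\kappa_\varepsilon$ has size $\delta$ at scale $\varepsilon$.

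For a function $v$ on the sample, write
$$Dv(x)^2=\varepsilon^{-2}\int K(x,y)\big(v(x)-v(y)\big)^2dP_n(y),\qquad \mathcal E(f,v)=\int v\,L_nf\,dP_n .$$
The form $\mathcal E$ is symmetric, and $2\sigma\mathcal E(v,v)=\int(Dv)^2dP_n$. Given a center $x_0$, we write $B_r=B(x_0,r)$ and $\|v\|_r^2=r^{-d}\int_{B_r}v^2dP_n$.

Let $v_c$ be the $P_n$-average of $v$ on $B(y_c,2\varepsilon)$, and set $\tilde v=\sum_cv_c\pi_c$. Let $N_c$ and $D_c$ be the root mean squares of $v$ and $Dv$ over the sample points in $B(y_c,10\varepsilon)$.

For a small $c_0$, cover $B(y_c,8\varepsilon)$ by boundedly many balls of radius $c_0\varepsilon$. Each has mass $\asymp\varepsilon^d$, and $K\gtrsim\varepsilon^{-d}$ between any two that intersect. Chaining shows that the variance of $v$ on $B(y_c,8\varepsilon)$ is $\lesssim\varepsilon^2D_c^2$. Hence, on $B(y_c,4\varepsilon)$,
$$\tilde v\text{ has size }N_c\text{ and }\nabla\tilde v\text{ has size }D_c\text{ at scale }\varepsilon,\qquad \varepsilon^{-d}\!\int|v-\tilde v|^2dP_n\lesssim\min(N_c,\varepsilon D_c)^2.\tag{6}$$

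### 5.2 The consistency error

Define $R(f,v)=\mathcal E(f,v)-\langle\Delta f,v\rangle_n$. The idea of measuring this error in a norm dual to the energy is also central to García Trillos et al. (2025).

**Lemma 6.** *Let $100\varepsilon\le r\le r_*$. Suppose that on $B_r$, $\nabla f$ has size $ra$ at scale $r$, and $|\nabla^kf|\le a'$ for $1\le k\le4$. If $f$ or $v$ is supported in $B_{r/2}$, then*
$$r^{-d}|R(f,v)|\lesssim\delta_ra\big(r\|Dv\|_r+\|v\|_r\big)+\varepsilon^2a'\|v\|_r .\tag{7}$$
*If $v$ is smooth, supported in $B_{r/2}$ and of size $1$ at scale $r$, then*
$$r^{-d}|R(f,v)|\lesssim\beta_ra+\varepsilon^2a' .\tag{8}$$

*Proof.* Only indices with $y_c\in B_{3r/4}$ contribute. By (4) and the definition of $e_c$, we have $|L_nf-\kappa_n\Delta f|\lesssim e_cra/\varepsilon+\varepsilon^2a'$ on $B(y_c,2\varepsilon)$. With (6), this gives
$$|R(f,v-\tilde v)|\lesssim\sum_c\varepsilon^d\big(e_c\,ra\,D_c+\varepsilon^2a'N_c\big).$$
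Next, $R(f,\tilde v)=\iint H\,dP_n\,dP_n$, where
$$H(x,y)=K(x,y)\Big[\frac{(f(x)-f(y))(\tilde v(x)-\tilde v(y))}{2\sigma\varepsilon^2}-\Delta f(x)\,\tilde v(x)\Big].$$
The function $\pi_c(x)H(x,y)$ is supported in $B(y_c,4\varepsilon)^2$ and has size $\varepsilon^{-d}a(rD_c+N_c)$ at scale $\varepsilon$. Replacing $P_n$ by $P$ in one variable and then in the other changes its integral by $O(\varepsilon^de_ca(rD_c+N_c))$. By (4), $|\iint H\,dP\,dP|\lesssim\varepsilon^2a'\sum_c\varepsilon^dN_c$. Cauchy-Schwarz and (5) now give (7).

For (8), define $H$ with $v$ in place of $\tilde v$, and expand $P_n=P+(P_n-P)$ in both variables.

- The term with $P\otimes P$ is $O(r^d\varepsilon^2a')$.
- The marginals $\int H\,dP(y)$ and $\int H\,dP(x)$ have size $a$ at scale $r$. Indeed, after substituting $y=\exp_x(\varepsilon z)$, or the reverse, the difference quotients become averages of derivatives of $f$ and $v$. By (5), the two mixed terms are $O(r^da\,\delta(\varepsilon/r)^{d/2})$.
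- The last term is $O(\sum_c\varepsilon^de_c^2a)=O(r^d\delta_r^2a)$. ∎

### 5.3 One step of the iteration

Fix $x_0$, with normal coordinates $z$. For a quadratic polynomial $q$, put
$$|q|_r=|q(0)|+r|\nabla q(0)|+r^2|\nabla^2q(0)|.$$
Let $\mathcal Q$ be the space of those satisfying $\Delta q(x_0)=0$. Let $\mathcal H$ be the space of Euclidean harmonic polynomials of degree at most two. Under the rescaling $z\mapsto z/r$, the space $\mathcal Q$ tends to $\mathcal H$ as $r\to0$.

Fix a smooth radial $\psi$ with integral one, supported in $\{|z|<1/8\}$, and set $\psi_r=r^{-d}\psi(\cdot/r)$. Define $\Pi_rv\in\mathcal Q$ by
$$\big\langle v-\Pi_rv,\ h(r\partial)\psi_r\big\rangle_n=0\quad\text{for all }h\in\mathcal H.$$
For $q,h\in\mathcal H$, the mean value property gives $\int q\,h(\partial)\psi=(h(-\partial)q)(0)$, which is a nondegenerate pairing. By (5), the rescaled empirical pairing differs from $\rho(x_0)^2$ times this one by $O(\delta+r)$. For small $r$ and $\delta$, $\Pi_r$ is therefore a well-defined projection, and $|\Pi_rv|_r\lesssim\|v\|_r$.

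**Lemma 7.** *There are $\tau\in(0,1/32)$, $r_1\in(0,10^{-3})$ and $C$ with the following property. Assume $r\le r_1$, $\delta\le r_1$ and $\varepsilon\le r_1\tau r$. Let $w$ satisfy*
$$r^{-d}|\mathcal E(w,v)|\le F\big(r\|Dv\|_r+\|v\|_r\big)$$
*for all $v$ supported in $B_{r/2}$, and put $E=r^{-2}\|w\|_r$. Then*
$$(\tau r)^{-2}\|w-\Pi_{\tau r}w\|_{\tau r}\le\tfrac12E+CF.\tag{9}$$
*Suppose also that $\Pi_rw=0$, and that $r^{-d}|\mathcal E(w,v)|\lesssim F'$ whenever $v$ is supported in $B_{r/2}$ and has size $1$ at scale $r$. Then*
$$r^{-2}|\Pi_{\tau r}w|_r\lesssim F'+\delta_rF+\big(\delta_r+\varepsilon^2/r^2+r\big)E.\tag{10}$$

*Proof.* Let $\varphi$ be a cutoff equal to $1$ on $B_{r/3}$ and supported in $B_{r/2}$. We have the identity
$$\mathcal E(\varphi w,\varphi w)=\mathcal E(w,\varphi^2w)+\frac1{2\sigma\varepsilon^2}\iint K\,w(x)w(y)\big(\varphi(x)-\varphi(y)\big)^2dP_n\,dP_n .$$
The last term is $O(r^{d-2}\|w\|_r^2)$. Since $D(\varphi^2w)\lesssim D(\varphi w)+|w|/r$, we obtain the Caccioppoli inequality
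$$r\|Dw\|_{r/4}\lesssim\|w\|_r+r^2F.\tag{11}$$

Fix $\tau$, and suppose that (9) fails for every $r_1$ and $C$. Its left side is at most a constant times $E$. There is then a sequence of counterexamples with $r,\ \varepsilon/r,\ \delta,\ r^2F\to0$, with $\|w\|_r=1$, and with $\|w-\Pi_{\tau r}w\|_{\tau r}>\tau^2/2$.

By (6) and (11), the functions $\tilde w(r\,\cdot)$ are bounded in $H^1(\{|z|<1/5\})$. A subsequence converges in $L^2$ to some $w_\infty$, whose norm is bounded independently of $\tau$. For a smooth $f$ supported in $\{|z|<1/8\}$, put $f_r=f(\cdot/r)$. The hypothesis and (7), applied at radius $r/4$, give
$$r^{2-d}\langle\Delta f_r,w\rangle_n=r^{2-d}\big(\mathcal E(w,f_r)-R(f_r,w)\big)\to0 .$$
By (5) and (6), we may replace $w$ by $\tilde w$ and $\kappa_n\,dP_n$ by $\rho^2dx$ on the left. Thus $w_\infty$ is harmonic in $\{|z|<1/8\}$.

Its second-order Taylor polynomial approximates it within $O(\tau^3)$ on $\{|z|<2\tau\}$, and is a limit of rescaled elements of $\mathcal Q$. Using (6) again and the boundedness of $\Pi_{\tau r}$, we get $\limsup\|w-\Pi_{\tau r}w\|_{\tau r}\le C_1\tau^3$, with $C_1$ independent of $\tau$. This is a contradiction when $\tau<1/(2C_1)$, which proves (9).

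For (10), note that $\psi_{\tau r}-\psi_r$ is radial with integral zero. It therefore equals $-\sum_i\partial_i^2U$ for a radial function $U$ supported in $B_{r/8}$, of size $r^{2-d}$ at scale $r$. For $h$ in a fixed basis of $\mathcal H$, put $v=h(r\partial)U$. Since $\Pi_rw=0$,
$$\big\langle w,h(r\partial)\psi_{\tau r}\big\rangle_n=\langle w,\Delta v\rangle_n+O(r\|w\|_r)=\mathcal E(w,v)-R(v,w)+O(r\|w\|_r).$$
The first term is $O(r^2F')$. By (7) and (11), the second is $O\big(\delta_r(\|w\|_r+r^2F)+\varepsilon^2r^{-2}\|w\|_r\big)$. These moments determine $\Pi_{\tau r}w$, and (10) follows. ∎

### 5.4 Proof of Theorem 1

**Step 1: convergence in $L^2$.** For a fixed smooth $f$, (7) and a partition of unity give
$$|R(f,v)|\lesssim\omega\big(\mathcal E(v,v)+\langle v,v\rangle_n\big)^{1/2}\quad\text{for all }v.\tag{12}$$
Also, $\langle f,f'\rangle_n=\int ff'\rho^2+O(\omega)$ for fixed smooth $f,f'$. The min-max principle then yields $\hat\lambda_i\le\lambda_i+o(1)$ for each $i$.

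Conversely, along any sequence of samples satisfying (5), the interpolants $\tilde v$ of the first $i$ eigenvectors are bounded in $H^1$. By (5), (6) and (12), their subsequential limits are orthonormal eigenfunctions of $\Delta$, with the limiting eigenvalues. Hence $\hat\lambda_i\to\lambda_i$.

For a unit eigenfunction $f$ with eigenvalue $\lambda\le\lambda_p$, (12) reads
$$\sum_k\frac{(\hat\lambda_k-\lambda)^2}{1+\hat\lambda_k}\,\langle f,\hat\Phi_k\rangle_n^2\lesssim\omega^2 .$$
So $f$ is within $O(\omega)$ of the span of the $\hat\Phi_k$ with $\lambda_k=\lambda$. The coefficient matrix of an orthonormal basis of the eigenspace is thus within $O(\omega)$ of an orthogonal matrix. After rotating this basis,
$$\|\hat\Phi_i-\Phi_i\|_{L^2(P_n)}+|\hat\lambda_i-\lambda_i|\lesssim\omega\qquad(i\le p).\tag{13}$$

**Step 2: the recursion.** Let $Z$ be $\omega$ plus the supremum over $|\theta|\le1$ of the left side of (2). Fix $\theta$ and $x_0$. We have $L_nu=\kappa_ng$ with $g=\sum\theta_i\hat\lambda_i\hat\Phi_i$. By (13), $g-\Delta\Phi$ is $O(Z)$ in the norm appearing in (2). Let $q^*$ be the multiple of $|z|^2$ for which $\Delta(\Phi+q^*)(x_0)=g(x_0)$. Its coefficient is $O(Z)$.

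Let $r_0\le r_1$ be a small constant, to be chosen. Until it is chosen, implicit constants do not depend on $r_0$, and $C_0$ denotes constants that do. Put $r_j=\tau^jr_0$, and let $J$ be the first index with $\varepsilon>r_1\tau r_J$. Then $r_J\asymp\varepsilon$ and $J\lesssim\log(1/\varepsilon)\le\log n$. Writing $\delta_j=\delta_{r_j}$ and $\beta_j=\beta_{r_j}$, we have
$$\sum_{j\le J}(\beta_j+r_j\delta)\lesssim\frac{\log n}m+\delta\lesssim\delta .\tag{14}$$
Define
$$q_j=q^*+\Pi_{r_j}(u-\Phi-q^*),\qquad f_j=\Phi+q_j,\qquad w_j=u-f_j,$$
so that $\Pi_{r_j}w_j=0$ and $q_{j+1}-q_j=\Pi_{r_{j+1}}w_j$. With all derivatives taken at $x_0$, put
$$E_j=r_j^{-2}\|w_j\|_{r_j},\qquad s_j=r_j^{-2}|q_{j+1}-q_j|_{r_j},$$
$$a_j=1+|\nabla^2q_j|+\frac{|\nabla f_j|}{r_j},\qquad \ell_j=r_j\big(Z+|\nabla q_j|+|\nabla^2q_j|\big)+\varepsilon^2 .$$
By (13), $E_0+r_0^{-2}|q_0|_{r_0}\lesssim C_0\omega+Z$.

The function $g-\Delta f_j$ vanishes at $x_0$, so it is $O(\ell_j)$ on $B_{r_j}$. Moreover,
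$$\mathcal E(w_j,v)=\langle g-\Delta f_j,v\rangle_n-R(f_j,v).$$
By Lemma 6, we can apply Lemma 7 with $F\asymp\delta_ja_j+\ell_j$ and $F'=\beta_ja_j+\ell_j$. For $j<J$, this gives
$$E_{j+1}\le\tfrac12E_j+C(\delta_ja_j+\ell_j),\qquad s_j\lesssim\Big(\delta_j+\frac{\varepsilon^2}{r_j^2}+r_j\Big)E_j+\beta_ja_j+\ell_j .\tag{15}$$

At the last scale we use the equation pointwise:
$$w_J=\kappa_n^{-1}\int K(\cdot,y)w_J(y)\,dP_n(y)+\sigma\varepsilon^2\Big[g-\Delta f_J-\frac{L_nf_J-\kappa_n\Delta f_J}{\kappa_n}\Big].$$
Near $x_0$, the first term has size $\varepsilon^2E_J$ at scale $\varepsilon$. By (4) and (5), the last fraction has size $\delta a_J+\ell_J$. Finally, $\varepsilon^k|\nabla^k(g-\Delta f_J)(x_0)|\lesssim\ell_J$ for $k\le d+1$. Therefore
$$\varepsilon^{k-2}|\nabla^kw_J(x_0)|\lesssim E_J+\delta a_J+\ell_J\qquad(0\le k\le d+1).\tag{16}$$

**Step 3: the gradient.** Let
$$T=\max_j\big(|q_j|+|\nabla q_j|+r_j|\nabla^2q_j|\big)(x_0),\qquad A=C_0\omega+r_0(Z+T).$$
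Then $r_ja_j\lesssim1+T$, $\ r_j\ell_j\lesssim\tau^jA$, and $T\lesssim A+\sum_jr_js_j$. Since $\delta_j$ increases with $j$, (15) gives successively
$$r_jE_j\lesssim(2/3)^jA+\delta_j(1+T),\qquad r_js_j\lesssim(2/3)^jA+(\beta_j+r_j\delta)(1+T).$$
By (14), $T\lesssim A+\delta(1+T)$. For small $r_0$, this means $T\lesssim C_0\omega+r_0Z$.

Now $u-\Phi=q_J+w_J$. By (16), each term on the left of (2), evaluated at $x_0$, is $\lesssim C_0\omega+r_0Z$. Taking the supremum over $x_0$ and $\theta$ gives $Z\lesssim C_0\omega+r_0Z$. For small $r_0$ we conclude that $Z\le C_0\omega$, which is (2).

**Step 4: the Hessian.** Let
$$S=\sum_{j<J}s_j,\qquad G=|\nabla f_J(x_0)|,\qquad A'=C_0\omega+r_0S .$$
Summing increments from the first scale gives $|\nabla q_j|+|\nabla^2q_j|\lesssim C_0\omega+S$. Summing them from the last scale gives $|\nabla f_j(x_0)|\le G+r_jS$. Hence
$$\ell_j\lesssim\tau^jA'+\varepsilon^2,\qquad a_j\lesssim\bar a_j:=1+S+G/r_j .$$
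Since $\delta_j\bar a_j$ increases with $j$, (15) gives
$$E_j\lesssim(2/3)^jA'+\varepsilon^2+\delta_j\bar a_j,\qquad s_j\lesssim(2/3)^jA'+\varepsilon^2+(\beta_j+r_j\delta)\bar a_j .$$
We sum over $j$, using (14) and $\sum_jr_j^{-1}\lesssim1/\varepsilon$:
$$S\lesssim C_0\omega+r_0S+J\varepsilon^2+\delta(1+S)+\delta G/\varepsilon .$$
We now fix $r_0$ small enough for this step and the previous one. Then $S\lesssim\delta+\varepsilon+\delta G/\varepsilon$, and the same bound holds for $|\nabla^2q_J|$ and for the right side of (16).

Taking $k=1$ in (16) gives $G\le|\nabla u(x_0)|+C(\varepsilon+\delta G)$, so $G\lesssim|\nabla u(x_0)|+\varepsilon$. Taking $k=2$ then gives (3). ∎

### 5.5 Proofs of Theorem 2 and Corollary 3

Let $h=C(\log n/n)^{1/d}$, and note that $h/\varepsilon\to0$. Take $C$ large. By Chernoff's bound and a union bound, with probability tending to one every ball of radius $h$ contains at least one and at most $O(\log n)$ sample points. We assume this from now on.

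For a compact set $A\subset\mathcal M$, Poincaré-Alexander duality gives a natural isomorphism
$$\operatorname{coker}\big(H^{d-1}(\mathcal M)\to\check H^{d-1}(A)\big)\cong\ker\big(H_0(\mathcal M\setminus A)\to H_0(\mathcal M)\big).\tag{17}$$
Thus the finite bars of degree $d-1$ are the finite bars of degree $0$ of the super-level sets.

**Lemma 8.** *Let $f$ be smooth and $H=\|\nabla^2f\|_\infty$. Let $N$ be the number of sample points, called exceptional, at which $|\nabla f(X_i)|\le2h\sup_{B(X_i,2h)}|\nabla^2f|$. For $k\in\{0,d-1\}$,*
$$\chi_k(Vf)\le\chi_k(f)+C\big(Nh^2H+h\|\nabla f\|_\infty\big).$$

*Proof.* We may assume that $f$ is not constant. Stability handles the infinite bars, since $\|Vf-f\|_\infty\le h\|\nabla f\|_\infty$. We treat the finite bars of degree $0$. Our estimates hold for all nearest sample points, so they also apply to super-level sets, and (17) then covers degree $d-1$.

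Let $e$ be a unit vector at $x$, let $x_s=\exp_x(se)$ with $s\le2h$, and let $y=\exp_xv$ satisfy $\operatorname{dist}(y,x_s)\le s$. Convexity of the squared distance gives
$$\langle e,v\rangle\ge|v|^2/(3s).\tag{18}$$

Suppose that $X_i$ is not exceptional, and follow the geodesic from $X_i$ in the direction $-\nabla f$. At some time $s\le h$ it reaches the boundary of the Voronoi cell. By (18) and Taylor's formula, every other sample point nearest to $x_s$ has a value smaller than $f(X_i)$. No component is therefore born at $X_i$, and $Vf$ has at most $N$ bars of degree $0$.

Next we compare the two filtrations, with $\alpha=Ch^2H$. Centers of adjacent cells are within $2h$ of each other. On the segment joining them, $f$ exceeds the larger endpoint value by at most $\alpha$. Sending cells to their centers therefore defines a map
$$H_0(\{Vf\le t\})\to H_0(\{f\le t+\alpha\}).$$
In the other direction, consider the continuous map
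$$\phi(x)=\exp_x\Big(-\frac{2h\,\nabla f(x)}{\max(|\nabla f(x)|,hH)}\Big).$$
Every point within $h$ of $\phi(x)$ has value at most $f(x)+\alpha$. This follows from (18) when $|\nabla f(x)|\ge hH$, and directly from Taylor's formula otherwise. So $\phi$ sends $\{f\le t\}$ into $\{Vf\le t+\alpha\}$. By (18) again, the segment from $X_i$ to $\phi(X_i)$ lies in $\{Vf\le f(X_i)+\alpha\}$.

It follows that the shift by $2\alpha$ of the persistence module of $Vf$ factors through the module of $f$. Its image is thus a subquotient of the latter. Passing to a submodule or a quotient does not increase the number of bars longer than a given length (Bauer and Lesnick, 2015). Hence $Vf$ has no more bars longer than $t+2\alpha$ than $f$ has bars longer than $t$. Integrating in $t$, the total length of the finite bars increases by at most $2\alpha N$. ∎

*Proof of Theorem 2.* Write $\hat f=\sum\theta_i\hat\Phi_i$. By (2) and the equivalence of norms in finite dimension, $\theta$ is bounded and
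$$\Big\|\sum\theta_i\Phi_i-f\Big\|_{C^2}\lesssim\omega+\|\hat f-f\|_{L^2}.$$
Theorem 1 therefore gives
$$\|\hat f-f\|_{C^1}\lesssim\omega+\|\hat f-f\|_{L^2},\qquad|\nabla^2(\hat f-f)|\le o(1)+C\frac\delta\varepsilon|\nabla\hat f|.\tag{19}$$

Fix small disjoint balls around the critical points of $f$. By (19), each critical point of $\hat f$ lies within $o(1)$ of a critical point $x^*$ of $f$, and its Hessian is $\nabla^2f(x^*)+o(1)$. It is thus nondegenerate, with the same index as $x^*$. All zeros of $\nabla\hat f$ in the ball around $x^*$ consequently have the same sign. Their signs add up to the degree of $\nabla\hat f$ on the boundary, which equals that of $\nabla f$, namely $\pm1$. There is therefore exactly one zero. Applying (1) in both directions proves (i), for each $\chi_k$ separately.

For (ii), recall that $h\delta/\varepsilon\to0$. By (19), every exceptional point of $\hat f$ lies in $\{|\nabla\hat f|\le Ch\}$. On this set the Hessian of $\hat f$ is uniformly invertible, again by (19). The descending gradient flow of $|\nabla\hat f|$ stays in the set and reaches a critical point within distance $O(h)$. Hence $N\lesssim\log n$.

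Since $H\lesssim1+\delta/\varepsilon$, Lemma 8 gives $\chi_k(V\hat f)\le\chi_k(\hat f)+O(h\log n)$. The matching lower bound follows from (1). ∎

*Proof of Corollary 3.* Write $f^\star=\sum\theta_i^\circ\Phi_i$ in the basis of Theorem 1, and put $f^\circ=\sum\theta^\circ_i\hat\Phi_i$ and $\hat f=\sum\hat\theta_i\hat\Phi_i$. By Theorem 2, $f^\circ$ is Morse with a bounded number of critical points. So (1) gives $\chi(f^\circ)-\chi(\hat f)\lesssim|\hat\theta-\theta^\circ|$.

The empirical Gram matrix of the $\hat\Phi_i$ is uniformly positive definite, because $\kappa_n\asymp1$. Conditioning on the design gives $n^{-1}\sum_l\xi_l\hat\Phi_i(X_l)=O_P(n^{-1/2})$. Comparing the objective at $\hat f$ and at $f^\circ$, we find
$$|\hat\theta-\theta^\circ|^2\le O_P(n^{-1/2}+\omega+\mu)\,|\hat\theta-\theta^\circ| .$$
Since $n^{-1/2}\le\omega$, Theorems 1 and 2 conclude the proof. ∎

### 5.6 Proof of Theorem 4

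We drop the index $i$.

**Part (i).** Put $e=\hat\Psi-\Phi$, $\gamma=\delta/\varepsilon$ and
$$\Gamma=\delta^{d+1}\varepsilon^{-2d}=(\log n)^{(d+1)/2}\,n^2m^{-(d+5)/2}.$$
The quantities $\Gamma$, $\varepsilon$ and $\gamma$ tend to zero polynomially in $n$. Recall that $\kappa_\varepsilon=1+O(\varepsilon^2)$ in every $C^k$, and that $\kappa_n-\kappa_\varepsilon$ has size $\delta$ at scale $\varepsilon$. Together with (2), this gives
$$\varepsilon^k|\nabla^ke|\lesssim\omega\quad(k\le d+1),\qquad\|e\|_{C^2}\lesssim\delta/\varepsilon^2+\varepsilon .$$
By (1), only an upper bound on the persistence is needed. If $\delta\le c\varepsilon^2$ for a small constant $c$, then $\hat\Psi$ is Morse with as many critical points as $\Phi$, and (1) suffices. We may thus assume $\omega\lesssim\delta$ and $\Lambda:=\gamma/\varepsilon\gtrsim1$.

Take Morse coordinates around each critical point of $\Phi$. Let $\varphi$ be a cutoff equal to $1$ on the coordinate balls of radius $C\gamma$ and supported in those of radius $2C\gamma$. Consider the family
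$$f_s=\Phi+\big(\varphi+s(1-\varphi)\big)e,\qquad0\le s\le1 .$$
The perturbation has gradient $O(\gamma)$, uniformly in $C\ge1$. For large $C$, all critical points of $f_s$ therefore lie in the smaller balls, where $f_s=\hat\Psi$. The functions $f_s$ have the same critical values, and their sub-level sets at regular values are isotopic. Hence $\chi(\hat\Psi)=\chi(f_0)$.

The sub-level sets of $f_0$ and $\Phi$ coincide unless $t$ belongs to a set $I$ of measure $O(\gamma^2)$ around the critical values of $\Phi$. Let $B$ be the union of the coordinate balls of radius $3C\gamma$. Outside $B$ and on its boundary, $f_0=\Phi$, and the corresponding parts of the sub-level sets have bounded Betti numbers. The Mayer-Vietoris sequence gives
$$\chi(f_0)\le\chi(\Phi)+O(\gamma^2)+\int_I\sum_kb_k\big(\{f_0\le t\}\cap B\big)\,dt .$$

On the ball around a critical point $x^*$, set $W(z)=\gamma^{-2}(f_0(\gamma z)-\Phi(x^*))$. This function is defined on a fixed ball. It is within $O(1/\Lambda)$ of a quadratic form, and $\|W\|_{C^{d+1}}\lesssim\Lambda^d$. By stability, it has $O(1)$ bars longer than $C/\Lambda$.

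For the shorter bars we use Theorem 1.12 of Buhovsky et al. (2022). It implies that a nonnegative function $W$ on a compact $d$-manifold, possibly with boundary, has at most $C(\|W\|_{C^k}/t)^{d/k}+C$ bars longer than $t$. We add a constant to $W$ and take $k=d+1$. The integral over $I$ is then at most a constant times
$$\gamma^2\Big(1+\int_0^{C/\Lambda}(\Lambda^d/t)^{d/(d+1)}dt\Big)\lesssim\gamma^2\Lambda^{d-1}=\Gamma .$$
This proves $\chi(\hat\Psi)\to\chi(\Phi)$.

Now let $d=2$, with no restriction on $\delta/\varepsilon^2$. The Hessian of $\hat\Psi$ is $O(H_0)$, where $H_0=1+\delta/\varepsilon^2$, and $|\nabla e|\lesssim\varepsilon H_0$. Every exceptional point therefore lies within $O(\varepsilon H_0)$ of a critical point of $\Phi$, so $N\lesssim n\varepsilon^2H_0^2$. The error in Lemma 8 is at most a constant times
$$\varepsilon^2H_0^3\log n+h\lesssim(\varepsilon^2+\Gamma)\log n+h\to0 .$$

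**Part (ii).** Put $\gamma_0=m^{-1/2}/\varepsilon$. Under the hypothesis, $1/\varepsilon$ and $\gamma_0/\varepsilon$ grow at least polynomially in $n$. In particular, $\omega+\varepsilon=o(\gamma_0)$ and $\varepsilon^2=o(m^{-1/2})$.

Let $x^*$ be a maximum point of $\Phi$, so that $\Phi(x^*)>0$. Let $c_1$ be a small constant. In the ball of radius $c_1\min(\gamma_0,1)$ around $x^*$, choose
$$J\asymp\big(\min(\gamma_0,1)/\varepsilon\big)^d$$
points at mutual distances at least $20\varepsilon$. By (2), within $6\varepsilon$ of these points we have $\hat\Phi\ge\Phi(x^*)/2$ and $|\nabla\hat\Phi|\le Cc_1\gamma_0$.

Call such a point $y$ a *peak* if the following hold:

1. $(\kappa_n-\kappa_\varepsilon)(y)\ge3Am^{-1/2}$;
2. $|\kappa_n-\kappa_\varepsilon|\le Am^{-1/2}$ on $\partial B(y,5\varepsilon)$;
3. $\operatorname{disc}B(y,10\varepsilon)\le A'm^{-1/2}$.

To count peaks, first replace the sample by a Poisson process of intensity $nP$. As in Lemma 5, the discrepancy in condition 3 has second moment $O(1/m)$. Condition 2 therefore has probability at least $1/2$ for a large $A\ge1$. Condition 1 depends on a disjoint region, and its probability is bounded below by the central limit theorem. For a large $A'$, the three conditions hold together with probability bounded below.

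These events are independent for different $y$. There are thus at least $cJ$ peaks, except with probability $e^{-cJ}$. Conditioning the Poisson process to have $n$ points multiplies this probability by $O(\sqrt n)$. Since $J$ grows polynomially, the original sample has at least $cJ$ peaks with probability tending to one.

At a peak $y$, for every $x\in\partial B(y,5\varepsilon)$,
$$\hat\Psi(y)-\hat\Psi(x)\ge(A-o(1))\,m^{-1/2}\,\frac{\Phi(x^*)}2-Cc_1\varepsilon\gamma_0\ge c\,m^{-1/2},$$
provided $c_1$ is small. By condition 3, $|\nabla\hat\Psi|\lesssim\gamma_0$ on $B(y,6\varepsilon)$. Hence $|V\hat\Psi-\hat\Psi|\lesssim h\gamma_0=o(m^{-1/2})$ on the closed ball of radius $5\varepsilon$, and the same inequality holds for $V\hat\Psi$ with a smaller $c$.

For both functions, each peak therefore produces its own component of the super-level set, over an interval of levels of length $cm^{-1/2}$. By (17), the total Betti number of a nonempty sub-level set is at least the number of components of its complement. Both total persistences are thus at least a constant times
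$$Jm^{-1/2}\asymp\min\big\{n\,m^{-3/2},\ n^2m^{-(d+5)/2}\big\}.$$
Both terms tend to infinity, since $m=o(n^{4/(d+5)})$ and $4/(d+5)<2/3$. ∎
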